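# Size-Independent Wasserstein Estimation Error of Generative Adversarial Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to logarithmic factors, how many samples are needed to learn a norm-bounded neural generator in Wasserstein distance. Suppose that a ReLU network with at least one hidden layer acts on a Gaussian latent vector, and that the product of its Frobenius norms is at most $U$. We construct a generative adversarial network (GAN) that learns its output distribution from $n$ samples with error $O(Un^{-1/4}\log^2 n)$. The constant does not depend on the data dimension, the latent dimension, the widths or the depth, and no invertibility or smoothness is assumed. A minimax lower bound within the generator class shows that the exponent $1/4$ is optimal at every fixed depth. The upper bound extends to arbitrary targets and to training on a finite set of latent samples. That set must in general grow linearly with the latent dimension, whereas the number of real samples need not grow at all.**

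***Index Terms*—GAN training, Wasserstein distance, minimax rate, Frobenius norm, metric entropy**

## I. Introduction

A generative adversarial network (GAN) [1] fits a target distribution $p_x$ on $\mathbb R^D$ by the law $p_g$ of $g(Z)$, where $g$ is a neural network and $Z$ is a latent vector of known law. A class $\mathcal F$ of discriminators judges the fit through

$$d_{\mathcal F}(p,p')=\sup_{f\in\mathcal F}\big[\mathbb E_p f-\mathbb E_{p'}f\big].\tag{1}$$

Let $\widehat p_x$ be the empirical law of $n$ independent real samples. Let $\widehat p_g$ be that of $g(Z_1),\dots,g(Z_m)$, for $m$ independent latent samples. Training over a generator class $\mathcal G$ solves

$$\min_{g\in\mathcal G}\ d_{\mathcal F}(\widehat p_x,\widehat p_g).\tag{2}$$

Ji, Zhou and Liang [2] studied (2) when both networks have weights of bounded Frobenius norm. They bounded the estimation error in the neural net distance $d_{\mathcal F}$ independently of the widths, and showed that the rate $n^{-1/2}$ is optimal over all targets on a ball.

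That result leaves open whether the distribution is learned. The empirical law $\widehat p_x$, which only memorizes the data, attains the same rate, and distributions that are close in neural net distance can be far apart [3]. A more demanding criterion is the Wasserstein distance $W_1$, which is (1) with all 1-Lipschitz functions [4]. For an arbitrary target it requires a number of samples exponential in $D$. Any improvement must come from the generator class, which enters the bound of [2] only as a cost. We therefore ask the following questions.

Q1: Does a norm bound on the generator make its distribution learnable in $W_1$ at a polynomial rate, regardless of all dimensions of the network?

Q2: What is the minimax rate, and can a GAN attain it?

Q3: The bounds of [2] suggest that the generator needs more samples than the discriminator. Is there a provable separation?

### A. Our Contributions

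We first show that GAN training with a suitable class of ReLU discriminators has Wasserstein error $O(Un^{-1/4}\log^2n)$, with a universal constant (Theorem 1). To our knowledge, this is the first polynomial Wasserstein rate for norm-bounded neural generators that is free of every size parameter.

We then prove a lower bound of order $n^{-1/4}$, up to logarithms, using only targets that the generator can produce (Theorem 2). The sample complexity for error $\alpha$ is therefore $(U/\alpha)^4$, up to logarithms.

We further show that no choice of discriminator makes all minimizers of (2) accurate unless $m$ grows linearly with the latent dimension. We also show that Theorem 1 fails for the exact Wasserstein GAN, and for generators without a hidden layer (Proposition 4).

The upper bound rests on two ideas. The first removes the latent dimension. After linearization, a smooth test function sees a generator only through a conditional expectation, and we bound the metric entropy of such conditional expectations by a mutual information. The second removes the data dimension. Our discriminator is a sum of heads, and the head that reads $r$ directions of the data has amplitude about $r^{-1/2}$. This offsets its larger entropy.

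### B. Related Work

**Wasserstein rates for GANs:** Nonparametric rates under smoothness or intrinsic dimension assumptions appear in [5]–[9]. Their exponents or constants depend on a dimension. Yang and E [10] obtained dimension-free exponents in a model with a random feature discriminator and a directly parameterized density. Bai, Ma and Risteski [11] proposed using discriminators that control $W_1$ only on the generator class. They built such discriminators for well-conditioned invertible and injective generators, with sample sizes polynomial in the dimensions. Proposition 2 is an additive form of their property for all norm-bounded generators.

**Discriminators built from coverings:** Choosing one test for each pair in a covering of the model goes back to Yatracos [12]. Zhu, Jiao and Tse [13] and Chae [9] used this idea for GANs, and theirs is the closest method to ours. Combined with an entropy bound of order $\epsilon^{-2}$, it gives the exponent $1/4$ with a dimension-dependent constant. With the dimension-free entropy bound proved here, a single covering would give only $n^{-1/6}$. Our multiscale construction removes the dimensions at no cost in the exponent.

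**Size-independent bounds for prediction:** Norm-based bounds for supervised learning were developed in [14]–[17]. We use the Rademacher bound of Golowich, Rakhlin and Shamir [15]. Our treatment of very deep networks is motivated by their observation that such networks are nearly one-dimensional. Low-rank truncation is used as in [17]. Our lower bound adapts the use of nearly orthogonal ridge functions in regression [18].

### C. Scope of the Results

The results are statistical. Our discriminators are defined through coverings and may have exponentially many units, and we do not show that (2) can be solved efficiently. Computational barriers for closely related generator classes are known [19], [20]. A polylogarithmic gap remains between our two bounds.

## II. Wasserstein Error and Minimax Optimality

### A. Problem Formulation

Fix a 1-Lipschitz, positive-homogeneous activation $\phi$, applied entrywise, such as ReLU or leaky ReLU. Let $\mathcal G_s(U,D)$ consist of the $\mathbb R^D$-valued maps

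$$g(z)=V_s\,\phi\big(V_{s-1}\cdots\phi(V_1z)\big),\qquad \prod_{i=1}^s\|V_i\|_F\le U,\tag{3}$$

with arbitrary hidden widths. Put $\mathcal G(U,D)=\bigcup_{s\ge2}\mathcal G_s(U,D)$.

**Assumption 1.** *The latent vector is $Z=(\xi,Y)$. Here $\xi\sim N(0,I_k)$ with $k\ge0$, and $Y$ is an independent finite-dimensional vector of known law with $\|Y\|\le1$.*

The case $Y=0$ is the usual Gaussian input. It is not normalized, so $\|\xi\|$ is of order $\sqrt k$. The case $Y=1$ supplies a constant input, through which a ReLU network can implement biases. The case $k=0$ is the bounded input of [2].

Throughout, $C$ and $c$ are positive universal constants that may change between occurrences. For a matrix, $\|\cdot\|$ is the operator norm. We allow $m=\infty$, meaning $\widehat p_g=p_g$.

### B. Upper Bound on Wasserstein Error

**Theorem 1.** *Let Assumption 1 hold and let $N=\min(n,m)\ge16$. There is a class $\mathcal F$ of ReLU networks, depending only on $N,U,D,\phi$ and the law of $Z$, with the following property.*

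*Let $s\ge2$, let $\mathcal G\subseteq\mathcal G_s(U,D)$ be nonempty, and let $p_x$ have a finite first moment. With probability at least $1-\delta$, every $\widehat g\in\mathcal G$ that solves (2) to within $\eta$ satisfies*

$$\begin{aligned}W_1(p_x,p_{\widehat g})\le{}& C\log N\,\inf_{g\in\mathcal G}W_1(p_x,p_g)+\eta\\&+CU\left(\frac{\log^2N}{N^{1/4}}+\log N\sqrt{\frac{s(k+1)}m}+\sqrt{\frac{\log N\,\log(2/\delta)}N}\right).\end{aligned}\tag{4}$$

*Proof.* See Appendix D. □

**Corollary 1.** *In Theorem 1, suppose that $p_x=p_g$ for some $g\in\mathcal G$, that $\eta\le Un^{-1/4}$, and that $m\ge\max\{n,s(k+1)\sqrt n\}$. Then, with probability at least $1-1/n$,*

$$W_1(p_x,p_{\widehat g})\le CUn^{-1/4}\log^2n.$$

*Proof.* Take $\delta=1/n$ in (4). □

Thus the depth and the latent dimension affect only the number of simulated samples. The widths and the data dimension affect neither sample size.

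### C. Minimax Lower Bound

**Theorem 2** (Minimax lower bound)**.** *Let $\phi$ be ReLU. There is a universal $C$ such that, for $s\ge2$, $n\ge C$ and $k,D\ge C\log n$,*

$$\inf_{\widehat p}\ \sup_{g\in\mathcal G_s(U,D)}\mathbb P\left\{W_1(\widehat p,p_g)\ge\frac{U}{n^{1/4}(C\log n)^{(s+5)/2}}\right\}\ge\frac12.$$

*The infimum is over all estimators based on $n$ samples from $p_g$.*

*Proof.* See Appendix E. □

Corollary 1 and Theorem 2 answer Q1 and Q2. At every fixed depth $s\ge2$, the minimax rate over unrestricted dimensions is $Un^{-1/4}$ up to logarithms, and a GAN attains it.

## III. Construction of the Discriminator

By homogeneity we take $U=1$. For general $U$, each discriminator $f$ is replaced by $Uf(\cdot/U)$. Fix an integer $J\ge2$ and put

$$\epsilon=2^{-J},\qquad \ell=\log(1/\epsilon),\qquad \rho=2+2\sqrt\ell.$$

### A. Entropy of Generated Distributions

The first step replaces the latent dimension by a mutual information.

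**Lemma 1.** *Let $T$ be a function of $Z$ with finitely many values. For $s\ge2$ and $\delta>0$, the class $\mathcal G_s(1,r)$ can be partitioned into at most*

$$\exp\left(C\,\frac{s\,(1+I(\xi;T))+r}{\delta^2}\right)$$

*cells, within each of which $\big\|\mathbb E[g(Z)-g'(Z)\mid T]\big\|_{L^2}\le\delta$.*

*Proof.* See Appendix A. □

Let $\mathcal S_r$ be the set of differentiable 1-Lipschitz functions on $\mathbb R^r$ whose gradient is $\sqrt r$-Lipschitz.

**Proposition 1.** *For $1\le r\le\epsilon^{-2}$, the set $\{p_g:g\in\mathcal G(1,r)\}$ can be partitioned into at most $\exp(Cr\ell^2/\epsilon^2)$ cells of $d_{\mathcal S_r}$-diameter at most $C\epsilon$.*

*Proof.* See Appendix B. □

### B. A Multiscale Discriminator

For $0\le j\le J$, put $r_j=4^j$, $\tau_j=2^{-j}$ and $\beta_j=4\rho\tau_j$. Let $\Pi_j$ be the projection onto the first $r_j$ coordinates, with $\Pi_{-1}=0$. We identify its range with $\mathbb R^{r_j}$. Define

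$$\mathcal C_j=\big\{u:\ u/2\in\mathcal S_{r_j},\ \ |u(x)|\le3\tau_j+\|x-\Pi_{j-1}x\|\text{ for all }x\big\}.$$

Apply Proposition 1 with $r=r_j$ and select one law from each cell. For each ordered pair $(\mu,\mu')$ of selected laws, choose $u\in\mathcal C_j$ with

$$\mathbb E_\mu u-\mathbb E_{\mu'}u\ge d_{\mathcal C_j}(\mu,\mu')-\epsilon.\tag{5}$$

To turn $u$ into a network, take finite nets $\{x_i\}$ of the ball of radius $\rho$ and $\{e_l\}$ of the unit sphere. Let $\psi$ be the function

$$x\mapsto\min_i\big\{u(x_i)+2\max_l\langle e_l,x-x_i\rangle\big\},$$

truncated to $[-\beta_j,\beta_j]$. It is 2-Lipschitz and is computed by a ReLU network with biases. As the nets are refined, the untruncated function converges to $u$ uniformly on the ball. We can therefore ensure that

$$|\psi(x)-u(x)|\le\epsilon\quad\text{whenever }\|x\|\le\rho\text{ and }|u(x)|\le\beta_j.\tag{6}$$

Let $\Psi_j$ consist of these functions $\psi$ and their negatives. Since $\tau_j^2r_j=1$, amplitude and entropy balance at every level:

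$$\beta_j\sqrt{\log|\Psi_j|}\le C\ell^{3/2}/\epsilon.\tag{7}$$

**Definition 1** (Multiscale discriminator)**.**

$$\mathcal F_\epsilon=\Big\{x\mapsto\sum_{j=0}^J\psi_j(A_jx):\ \psi_j\in\Psi_j,\ A_j\in\mathbb R^{r_j\times D},\ \|A_j\|\le1\Big\}.$$

This class is symmetric, so $d_{\mathcal F_\epsilon}$ is a pseudometric. It also satisfies $d_{\mathcal F_\epsilon}\le2(J+1)W_1$. On generated distributions there is a converse.

**Proposition 2** (Discrimination)**.** *For all $g,g'\in\mathcal G(1,D)$,*

$$W_1(p_g,p_{g'})\le d_{\mathcal F_\epsilon}(p_g,p_{g'})+C\ell\epsilon.$$

*Proof.* See Appendix C. □

**Proposition 3** (Generalization)**.** *For each fixed $g\in\mathcal G(1,D)$,*

$$\mathbb E\,d_{\mathcal F_\epsilon}(\widehat p_g,p_g)\le\frac{C\ell^{5/2}}{\epsilon\sqrt m}.\tag{8}$$

*If $s\ge2$ and $m\ge\epsilon^{-2}$, then also*

$$\mathbb E\sup_{g\in\mathcal G_s(1,D)}d_{\mathcal F_\epsilon}(\widehat p_g,p_g)\le\frac{C\ell^{5/2}}{\epsilon\sqrt m}+C\ell\sqrt{\frac{s(k+1)}m}.\tag{9}$$

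*Proof.* See Appendix D. □

The exponent $1/4$ comes from balancing $\epsilon$ against $1/(\epsilon\sqrt N)$. The real samples require only (8). The latent samples are shared by all candidate generators and so require (9).

## IV. Necessity of the Conditions

**Proposition 4.** *Let $\phi$ be ReLU, $Z\sim N(0,I_k)$ and $n\ge2$.*

1) *(Latent samples.) Let $s\ge2$, let $m$ be a multiple of $n$, and let $k\ge3m+1$. There is a target generated by $\mathcal G_s(U,1)$ such that, with probability at least $1/2$, some $g\in\mathcal G_s(U,1)$ has $\widehat p_g=\widehat p_x$ and $W_1(p_x,p_g)\ge U/10$.*

2) *(Restricted discriminator.) Let $s\ge2$ and $k=D=\lceil200\log n\rceil$. There is a target generated by $\mathcal G_s(U,D)$ for which any minimizer $\widehat g$ of $W_1(\widehat p_x,p_g)$ over this class has $\mathbb EW_1(p_x,p_{\widehat g})\ge U(C\log n)^{-s/2}$.*

3) *(Hidden layer.) Let $k=2n$ and let $D$ be large enough. Every estimator has expected $W_1$ error at least $U/4$ on some target generated by $\mathcal G_1(U,D)$.*

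*Proof.* See Appendix F. □

The generator in part 1 minimizes (2) for every symmetric discriminator class. Together with Corollary 1, this answers Q3: at a fixed small accuracy, a bounded $n$ suffices, while $m$ must be of order $k$. Part 2 applies a known high-dimensional obstruction [3], [21] to the class (3).

## V. Conclusion

A bound on the product of Frobenius norms makes a generator with a hidden layer learnable in Wasserstein distance, whatever its size. The minimax exponent is $1/4$, and a GAN with a multiscale discriminator attains it. The exact logarithmic factor remains open, as does the best constant in front of the approximation error in (4).

## Appendix A: Proof of Lemma 1

### A. Conventions and Tools

In Appendices A–D we rescale the layers so that every $\|V_i\|_F\le1$. Write $g=V_sh$, and write $V_1=[B,B']$ in accordance with $Z=(\xi,Y)$. Then

$$\|g(z)\|\le\|h(z)\|\le\|V_1z\|,\qquad\|h(z)-h(z')\|\le\|V_1(z-z')\|.$$

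We have $\mathbb EZZ^\top\preceq I$ and $\|V_1Z\|\le\|B\xi\|+1$. Gaussian concentration and Cauchy–Schwarz therefore give

$$\mathbb E\|V_1Z\|^2\le1,\qquad\mathbb P(\|V_1Z\|>\rho)\le\epsilon^2,\qquad\mathbb E\big[\|V_1Z\|\,\mathbf 1_{\|V_1Z\|>\rho}\big]\le\epsilon.\tag{10}$$

Let $\mathcal H_s$ denote the scalar networks of the form (3) with $U=1$, on whichever input space is in use. For a bounded Euclidean set $K$, put $\operatorname{rad}(K)=\sup_{x\in K}\|x\|$ and $w(K)=\mathbb E\sup_{x\in K}\langle\gamma,x\rangle$, where $\gamma$ is standard Gaussian. We use the following published results.

- *Rademacher bound* [15, Theorem 1]: for independent uniform signs $\varepsilon_i$,
$$\mathbb E\sup_{f\in\mathcal H_s}\sum_i\varepsilon_if(u_i)\le(\sqrt{2s\log2}+1)\Big(\sum_i\|u_i\|^2\Big)^{1/2}.$$
- *Sudakov's inequality* [22]: a $\delta$-separated subset of $K$ has at most $\exp(Cw(K)^2/\delta^2)$ points.
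- *Chevet's inequality* [22]: $w(\{ax^\top:a\in S^{r-1},x\in K\})\le C(w(K)+\sqrt r\operatorname{rad}(K))$.
- *Gaussian Poincaré inequality* [23]: an $L$-Lipschitz real function of a standard Gaussian vector has variance at most $L^2$.
- *Talagrand's inequality* [24]: any law $\mu$ on $\mathbb R^k$ can be coupled with $N(0,I_k)$ at mean squared distance at most $2\,\mathrm{KL}(\mu\|N(0,I_k))$.

**Lemma 2.** *For any vectors $u_i$,*

$$\mathbb E\Big(\sup_{f\in\mathcal H_s}\sum_i\gamma_if(u_i)\Big)^2\le Cs\sum_i\|u_i\|^2.\tag{11}$$

*Moreover, let $L$ be a linear map from the span of $\mathcal H_s$ to a Euclidean space, with $L\mathcal H_s$ bounded. Apply $L$ to vector-valued functions coordinate by coordinate. For $s\ge2$,*

$$w\big(L\mathcal G_s(1,r)\big)\le C\big(w(L\mathcal H_s)+\sqrt r\operatorname{rad}(L\mathcal H_s)\big).\tag{12}$$

*Proof.* By homogeneity, $\gamma_if(u_i)=\operatorname{sign}(\gamma_i)f(|\gamma_i|u_i)$. Conditioning on the $|\gamma_i|$ and applying the Rademacher bound shows that the supremum in (11) has mean at most $C(s\sum_i\|u_i\|^2)^{1/2}$. Since $|f(u)|\le\|u\|$, the Poincaré inequality bounds its variance by $\sum_i\|u_i\|^2$. This proves (11).

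For (12), normalize the $j$th column of $V_s$ and the $j$th row of $V_{s-1}$, and let $c_j$ be the product of their norms. This gives $g=\sum_jc_ja_jf_j$ with $a_j\in S^{r-1}$ and $f_j\in\mathcal H_s$. By Cauchy–Schwarz, $\sum_jc_j\le1$. Hence $Lg$ lies in the convex hull of the matrices $a(Lf)^\top$, which include zero. Taking convex hulls preserves $w$, so Chevet's inequality applies. □

### B. Proof of Lemma 1

Let $\pi_t=\mathbb P(T=t)>0$ and define

$$Lf=\big(\sqrt{\pi_t}\,\mathbb E[f(Z)\mid T=t]\big)_t.$$

Then $\|Lg-Lg'\|_F=\|\mathbb E[g(Z)-g'(Z)\mid T]\|_{L^2}$, and $\operatorname{rad}(L\mathcal H_s)\le1$ by (10). By (12) and Sudakov's inequality, it suffices to prove

$$w(L\mathcal H_s)\le C\sqrt{s(1+I(\xi;T))}.\tag{13}$$

Let $\xi'\sim N(0,I_k)$. For each $t$, use Talagrand's inequality to construct $Z_t=(\xi_t,Y_t)$, with the law of $Z$ given $T=t$, coupled to this same $\xi'$. Averaging the relative entropies over $t$ gives

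$$\sum_t\pi_t\,\mathbb E\|\xi_t-\xi'\|^2\le2I(\xi;T).$$

Put $u_t=(\xi_t-\xi',Y_t,1)$. Then $\sum_t\pi_t\mathbb E\|u_t\|^2\le2I(\xi;T)+2$.

If $f\in\mathcal H_s$ has first matrix $[B,B']$, then

$$[B,B']Z_t=[B,B',B\xi']\,u_t.$$

The matrix on the right has Frobenius norm at most $b_f=(1+\|B\xi'\|^2)^{1/2}$, and $\mathbb Eb_f^2\le2$. Thus $f(Z_t)=b_f\widetilde f(u_t)$, where $\widetilde f\in\mathcal H_s$ depends on $\xi'$ but not on $t$.

Take $\gamma$ independent of the coupling, let $\mathbb E'$ integrate over the coupling only, and put

$$S=\sup_{\widetilde f\in\mathcal H_s}\sum_t\gamma_t\widetilde f(\sqrt{\pi_t}\,u_t).$$

For every $f\in\mathcal H_s$ and every $\gamma$,

$$\langle\gamma,Lf\rangle\le\mathbb E'[b_fS]\le\sqrt2\,(\mathbb E'S^2)^{1/2}.$$

The right side does not depend on $f$, so $w(L\mathcal H_s)\le\sqrt2(\mathbb ES^2)^{1/2}$. Applying (11) conditionally on the coupling proves (13). □

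## Appendix B: Proof of Proposition 1

Let $s_0=\lceil2\log(\rho/\epsilon)/\log(5/4)\rceil$, so that $s_0\le C\ell$. Steps 1 and 2 treat one depth $s\le s_0$. Taking the union over these depths multiplies the number of cells by at most $s_0$. Step 3 treats all larger depths at once.

**Step 1: a coarse partition in $L^2$.** Put $q=\lceil\sqrt r/\epsilon\rceil$. Then $r\le q\le2\sqrt r/\epsilon\le2\epsilon^{-2}$.

Rotating $\xi$ does not change $p_g$. We may thus represent each law by a generator in which $B$ has orthogonal columns of nonincreasing norm. Split $\xi=(\xi_{\le},\xi_{>})$ after the first $\min(q,k)$ coordinates. The block of $B$ acting on $\xi_>$ has operator norm at most $q^{-1/2}$.

If $v_i$ is the $i$th row of $V_s$, the $i$th coordinate of $g$ is therefore $\|v_i\|q^{-1/2}$-Lipschitz in $\xi_>$. Let $\bar g(\xi_\le,Y)=\mathbb E[g(Z)\mid\xi_\le,Y]$, which is a 1-Lipschitz map. The Poincaré inequality gives

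$$\mathbb E\|g(Z)-\bar g(\xi_\le,Y)\|^2\le\sum_i\|v_i\|^2/q\le1/q.$$

Define $T_1$ by truncating each coordinate of $\xi_\le$ to $[-q,q]$ and rounding it to a multiple of $1/q$. Then $\mathbb E\|\xi_\le-T_1\|^2\le C/q$, and $T_1$ has at most $(2q^2+1)^q$ values. Let $T_2$ be a finite-valued function of $Y$ with $\|Y-T_2\|\le q^{-1/2}$, and put $T=(T_1,T_2)$.

Since $T_2$ is independent of $\xi$, we have $I(\xi;T)\le H(T_1)\le Cq\ell$. Moreover,

$$\|g(Z)-\mathbb E[g(Z)\mid T]\|_{L^2}\le\|g(Z)-\bar g(T)\|_{L^2}\le Cq^{-1/2}.$$

Lemma 1 with $\delta=q^{-1/2}$ now partitions the representing generators into cells of $L^2$-diameter at most $Cq^{-1/2}$. The logarithm of the number of cells is at most

$$C(sq\ell+r)q\le Cr\ell^2/\epsilon^2.$$

**Step 2: linearization within a cell.** Fix a cell and a generator $g_0$ in it. For $f\in\mathcal S_r$ and $g$ in the cell, suppressing the argument $Z$,

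$$\mathbb E\big|f(g)-f(g_0)-\langle\nabla f(g_0),g-g_0\rangle\big|\le\tfrac{\sqrt r}2\,\mathbb E\|g-g_0\|^2\le C\epsilon.\tag{14}$$

Take an $\epsilon^2$-net of the ball of radius $\rho$ in $\mathbb R^r$ with at most $(3\rho/\epsilon^2)^r$ points. Let $T'$ be a point of this net nearest to $g_0(Z)$. Then $I(\xi;T')\le H(T')\le Cr\ell$.

The quantity $\|\nabla f(g_0)-\nabla f(T')\|$ is at most $\sqrt r\epsilon^2\le\epsilon$ when $\|g_0\|\le\rho$, and it is always at most 2. By (10), its $L^2$ norm is at most $3\epsilon$. Combining this with (14), for $g,g'$ in the cell we obtain

$$\begin{aligned}\mathbb Ef(g)-\mathbb Ef(g')&\le\mathbb E\langle\nabla f(T'),g-g'\rangle+C\epsilon\\&\le\big\|\mathbb E[g-g'\mid T']\big\|_{L^2}+C\epsilon.\end{aligned}$$

The last expression does not depend on $f$. Lemma 1, applied to $T'$ with $\delta=\epsilon$, splits the cell into at most $\exp(Cr\ell^2/\epsilon^2)$ pieces of $d_{\mathcal S_r}$-diameter at most $C\epsilon$.

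**Step 3: depths $s>s_0$.** Consider a map $x\mapsto V\phi(x)$ with $\|V\|_F\le1$, and put $\sigma=\|V\|$. The image of a ball of radius $t$ lies in an ellipsoid with largest semiaxis $\sigma t$. All other semiaxes are at most $t\sqrt{1-\sigma^2}$.

If $\sigma^2\le4/5$, one ball of squared radius $4t^2/5$ covers the ellipsoid. Otherwise two balls of squared radius $2t^2/5$ cover it. Their centers are at $\pm\sigma t/2$ along the major axis, and they suffice because $\sigma^2/4+1-\sigma^2\le2/5$.

Start from the ball of radius $\rho$ centered at zero and pass through layers $2,\dots,s$. Apply the rule above to every ball of radius greater than $\epsilon$. Cover the image of any other ball by one ball of the same radius.

The sum of squared radii never increases, and each squared radius stays above $2\epsilon^2/5$. After $s_0$ steps, all radii are at most $\epsilon$. Hence $\{g(z):\|V_1z\|\le\rho\}$ is covered by at most $M=\lceil5\rho^2/(2\epsilon^2)\rceil$ balls of radius $\epsilon$.

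Fix an $\epsilon$-net $\mathcal A$ of the ball of radius $\rho$ in $\mathbb R^r$, with $0\in\mathcal A$ and $\log|\mathcal A|\le Cr\ell$. By (10), $p_g$ is within $C\epsilon$ in $W_1$ of a law on at most $M+1$ points of $\mathcal A$. Rounding its weights to multiples of $1/K$, where $K=\lceil M\rho/\epsilon\rceil$, costs a further $C\epsilon$.

The number of resulting laws is at most $(|\mathcal A|(K+1))^{M+1}\le\exp(Cr\ell^2/\epsilon^2)$. Since $d_{\mathcal S_r}\le W_1$, the proposition follows. □

## Appendix C: Proof of Proposition 2

**Step 1: smoothing.** We use the regularization of Lasry and Lions [25]. For a 1-Lipschitz $f$ and $\tau>0$, put

$$v(y)=\inf_z\Big\{f(z)+\frac{\|z-y\|^2}{4\tau}\Big\},\qquad f^\tau(x)=\sup_y\Big\{v(y)-\frac{\|y-x\|^2}{2\tau}\Big\}.$$

Both functions are 1-Lipschitz. Also $f-\tau\le v\le f$ and $v\le f^\tau\le v+\tau/2$, so $|f^\tau-f|\le\tau$.

The function $f^\tau(x)+\|x\|^2/(2\tau)$ is a supremum of affine functions and hence convex. On the other hand,

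$$f^\tau(x)-\frac{\|x\|^2}{2\tau}=\sup_y\Big\{v(y)-\frac{\|y\|^2}{4\tau}-\frac{\|y-2x\|^2}{4\tau}\Big\}$$

is concave, because the expression in braces is jointly concave in $(x,y)$. Therefore $f^\tau$ is differentiable, with a $1/\tau$-Lipschitz gradient.

**Step 2: choice of coordinates.** We may pad the outputs with zeros so that $D\ge r_J$, and we may rotate them. Neither operation changes $W_1$ or $d_{\mathcal F_\epsilon}$.

Choose coordinates in which $V_sV_s^\top+V_s'V_s'^\top$ is diagonal with nonincreasing entries. Its trace is at most 2, so its $i$th entry is at most $2/i$. Thus, with $\tau_{-1}=2$,

$$\|g(z)-\Pi_jg(z)\|\le\sqrt2\,\tau_j\|V_1z\|,\qquad -1\le j\le J.\tag{15}$$

The same holds for $g'$, with $V_1'$ in place of $V_1$.

**Step 3: telescoping.** Let $f$ be 1-Lipschitz on $\mathbb R^D$. Applying Step 1 to its restriction to $\mathbb R^{r_j}$ gives $f_j\in\mathcal S_{r_j}$ with $|f_j-f|\le\tau_j$ there. Put $f_{-1}=f(0)$.

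Then $u_j=f_j-f_{j-1}\circ\Pi_{j-1}$ belongs to $\mathcal C_j$, and

$$\sum_{j=0}^Ju_j(\Pi_jx)=f_J(\Pi_Jx)-f(0).$$

By (10) and (15), $\mathbb E|f(g)-f_J(\Pi_Jg)|\le(1+\sqrt2)\epsilon$, and likewise for $g'$. Taking the supremum over $f$ yields

$$W_1(p_g,p_{g'})\le\sum_{j=0}^Jd_{\mathcal C_j}(p_{\Pi_jg},p_{\Pi_jg'})+5\epsilon.\tag{16}$$

**Step 4: passage to $\Psi_j$.** Both $\Pi_jg$ and $\Pi_jg'$ belong to $\mathcal G(1,r_j)$. Let $u$ and $\psi$ be the functions attached to the selected laws of their cells. Since $d_{\mathcal C_j}\le2d_{\mathcal S_{r_j}}$, (5) gives

$$d_{\mathcal C_j}(p_{\Pi_jg},p_{\Pi_jg'})\le\mathbb Eu(\Pi_jg)-\mathbb Eu(\Pi_jg')+C\epsilon.$$

Put $x=\Pi_jg(Z)$. If $\|V_1Z\|\le\rho$, then $\|x\|\le\rho$. By (15) and $\rho\ge4$, we also have

$$|u(x)|\le3\tau_j+2\sqrt2\rho\tau_j\le\beta_j,$$

so (6) applies. If $\|V_1Z\|>\rho$, then $|u(x)-\psi(x)|\le C\|V_1Z\|$.

By (10), $\mathbb E|u(x)-\psi(x)|\le C\epsilon$, and the same holds for $g'$. Substituting into (16) and choosing $A_j=\Pi_j$ proves the proposition. □

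## Appendix D: Proof of Proposition 3 and Theorem 1

### A. Proof of Proposition 3

Fix a level $j$, write $r=r_j$, and let $\mathcal U\subseteq\mathcal G(1,r)$. For $\psi\in\Psi_j$, define

$$\Delta_\psi=\sup_{v\in\mathcal U}\Big[\frac1m\sum_{i=1}^m\psi(v(Z_i))-\mathbb E\psi(v(Z))\Big].$$

Let $L$ denote evaluation at $Z_1,\dots,Z_m$. Symmetrize, replace the random signs by Gaussians, and apply the Sudakov–Fernique comparison [22]. Since $\psi$ is 2-Lipschitz, this gives $\mathbb E\Delta_\psi\le(C/m)\,\mathbb Ew(L\mathcal U)$.

Changing one sample changes $\Delta_\psi$ by at most $2\beta_j/m$. By the bounded differences inequality [23], $\Delta_\psi-\mathbb E\Delta_\psi$ is sub-Gaussian with variance proxy $\beta_j^2/m$. Together with (7), this gives

$$\mathbb E\max_{\psi\in\Psi_j}\Delta_\psi\le\frac Cm\,\mathbb Ew(L\mathcal U)+\frac{C\ell^{3/2}}{\epsilon\sqrt m}.\tag{17}$$

For (8), take $\mathcal U=\{Ag:\|A\|\le1\}$. Since $\|AV_s\|_F\le1$, for independent $\gamma_i\sim N(0,I_r)$ we have

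$$\mathbb Ew(L\mathcal U)\le\mathbb E\Big\|\sum_i\gamma_ih(Z_i)^\top\Big\|_F\le\sqrt{rm}.$$

For (9), take $\mathcal U=\mathcal G_s(1,r)$, which contains every relevant map $Ag$. Let $\mathbf Z$ be the matrix with columns $Z_i$. For $f\in\mathcal H_s$, we have $\|Lf\|\le\|V_1\mathbf Z\|_F\le\|\mathbf Z\|$. The standard bound for Gaussian matrices [22] gives $\mathbb E\|\mathbf Z\|\le\sqrt k+2\sqrt m$. Using (11), (12) and $r\le m$, we obtain

$$\mathbb Ew(L\mathcal U)\le C\big(\sqrt{sm(k+1)}+\sqrt{rk}+\sqrt{rm}\big)\le C\big(\sqrt{sm(k+1)}+\sqrt{rm}\big).$$

In both cases, insert the bound into (17), use $\sqrt r\le1/\epsilon$, and sum over the $J+1\le C\ell$ levels. □

### B. Proof of Theorem 1

Take $\mathcal F=\mathcal F_\epsilon$ with

$$J=\max\big\{2,\lfloor\log_2(N^{1/4}/\log N)\rfloor\big\}.$$

Then $\epsilon$ is within constant factors of $N^{-1/4}\log N$. Also $\epsilon^{-2}\le N$ and $\ell\le\log N$.

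Fix $g^*\in\mathcal G$ with $W_1(p_x,p_{g^*})$ within $\epsilon$ of the infimum, and put

$$\Delta_x=d_{\mathcal F}(\widehat p_x,p_{g^*}),\qquad\Delta_z=\sup_{g\in\mathcal G_s(1,D)}d_{\mathcal F}(\widehat p_g,p_g).$$

Every $\eta$-minimizer satisfies $d_{\mathcal F}(\widehat p_x,\widehat p_{\widehat g})\le\Delta_x+\Delta_z+\eta$. The triangle inequality and Proposition 2 then give

$$W_1(p_x,p_{\widehat g})\le W_1(p_x,p_{g^*})+2\Delta_x+2\Delta_z+\eta+C\ell\epsilon.\tag{18}$$

Couple each real sample optimally and independently with a sample from $p_{g^*}$. The discriminators are $2(J+1)$-Lipschitz, so (8) with sample size $n$ yields

$$\mathbb E\Delta_x\le2(J+1)W_1(p_x,p_{g^*})+\frac{C\ell^{5/2}}{\epsilon\sqrt n}.$$

The mean of $\Delta_z$ is bounded by (9).

Finally, every discriminator is bounded in absolute value by $\sum_j\beta_j\le8\rho$. By the bounded differences inequality, with probability at least $1-\delta$, neither $\Delta_x$ nor $\Delta_z$ exceeds its mean by more than $C\rho\sqrt{\log(2/\delta)/N}$. Substitution into (18) proves (4). □

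## Appendix E: Proof of Theorem 2

**Step 1: the hypotheses.** Put $M=\lceil16\sqrt n\rceil$ and $r=\lceil16\log M\rceil$. By Hoeffding's inequality and a union bound, there are $\theta_1,\dots,\theta_M\in\{\pm1\}^r$ with $|\langle\theta_i,\theta_j\rangle|\le r/2$ for $i\ne j$. For $\omega\in\{\pm1\}^M$, define

$$\chi_\omega(z)=\frac1M\sum_i\omega_i\,\phi\Big(\frac{\langle\theta_i,z\rangle}{\sqrt r}\Big),\qquad\Phi_\omega(z)=\frac1{\sqrt M}\sum_i\omega_i\cos\langle\theta_i,z\rangle.$$

Let $P_\omega$ be the law of $(z,t+\chi_\omega(z))$, where $(z,t)\sim N(0,I_{r+1})$.

Call $\omega$ good if $\mathbb E_z\chi_\omega^2\le2/M$, and if $\Phi_\omega$ and its $r$ partial derivatives are bounded in absolute value by $Cr$ everywhere. For uniformly random $\omega$, the mean of $\mathbb E_z\chi_\omega^2$ is $1/(2M)$. The first condition thus fails with probability at most $1/4$.

The $r+1$ functions in the second condition are $2\pi$-periodic in each coordinate and $\sqrt M$-Lipschitz for the $\ell_1$ norm. It suffices to bound them on a grid of $(rM)^r$ points. At each point, each function exceeds $a$ in absolute value with probability at most $2e^{-a^2/2}$. Since $\log(rM)\le Cr$, the second condition also fails with probability at most $1/4$ when $C$ is large.

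At least half of the cube is therefore good. A Hamming ball of radius $M/4$ has at most $2^Me^{-M/8}$ points. Greedy selection gives a set $\Omega$ of at least $e^{M/8}/2$ good vectors with pairwise Hamming distances at least $M/4$.

**Step 2: separation.** Let

$$b_{ij}=\mathbb E\big[\cos\langle\theta_i,z\rangle\;\phi(\langle\theta_j,z\rangle/\sqrt r)\big].$$

For $i\ne j$, the conditional variance of $\langle\theta_i,z\rangle$ given $\langle\theta_j,z\rangle$ is at least $3r/4$. Hence $|b_{ij}|\le e^{-3r/8}\le M^{-6}$. On the diagonal, two integrations by parts and the Riemann–Lebesgue lemma give

$$b_{ii}=\frac1{\sqrt{2\pi}}\int_0^\infty ue^{-u^2/2}\cos(\sqrt r\,u)\,du=-\frac{1+o(1)}{\sqrt{2\pi}\,r}.$$

For large $n$ and distinct $\omega,\omega'\in\Omega$, it follows that

$$-\mathbb E\big[\Phi_\omega(\chi_\omega-\chi_{\omega'})\big]=-M^{-3/2}\sum_{i,j}\omega_i(\omega_j-\omega_j')b_{ij}\ge\frac c{r\sqrt M}.$$

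The function $F(z,y)=-\Phi_\omega(z)\sin y$ is $Cr^{3/2}$-Lipschitz. Using $\mathbb E\sin(t+a)=e^{-1/2}\sin a$ and $|\sin a-a|\le a^2$, we obtain

$$\mathbb E_{P_\omega}F-\mathbb E_{P_{\omega'}}F\ge\frac c{r\sqrt M}-\frac{Cr}M.$$

Consequently, for large $n$,

$$W_1(P_\omega,P_{\omega'})\ge c\,r^{-5/2}M^{-1/2}.\tag{19}$$

**Step 3: realization by generators.** Since $x=\phi(x)-\phi(-x)$, the map $(z,t)\mapsto(z,t+\chi_\omega(z))$ has a realization with one hidden layer. It uses $2(r+1)$ units for the identity. It uses $M$ further units with input weights $\theta_i/\sqrt{rM}$ and output weights $\omega_i/\sqrt M$. Both matrices have squared Frobenius norm $2r+3$.

The same identity extends this network to depth $s$, with each squared Frobenius norm at most $2(2r+3)\le9r$. Scaling by $U(9r)^{-s/2}$ and padding with zeros places all the hypotheses in $\mathcal G_s(U,D)$.

**Step 4: testing.** Scaling does not change relative entropy, and

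$$\mathrm{KL}(P_\omega^{\otimes n}\|P_{\omega'}^{\otimes n})=\frac n2\,\mathbb E(\chi_\omega-\chi_{\omega'})^2\le\frac{4n}M\le\frac M{64}.$$

By Fano's inequality [26], every test on $\Omega$ has average error probability at least

$$1-\frac{M/64+\log2}{M/8-\log2}\ge\frac12$$

for large $n$. An estimate within less than half the separation identifies $\omega$. Multiplying (19) by $U(9r)^{-s/2}$ completes the proof. □

## Appendix F: Proof of Proposition 4

By scaling, take $U=1$.

**Part 1.** Let $p_x$ be the law of $\phi(\xi_1)$. Let $y\in\mathbb R^m$ list each real sample $m/n$ times, and let $\mathbf Z\in\mathbb R^{k\times m}$ hold the latent samples. Put $v=\mathbf Z(\mathbf Z^\top\mathbf Z)^{-1}y$.

The map $g(z)=\phi(\langle v,z\rangle)$ satisfies $g(Z_i)=y_i$, so $\widehat p_g=\widehat p_x$. The inverse Wishart mean is $\mathbb E(\mathbf Z^\top\mathbf Z)^{-1}=I/(k-m-1)$, and hence

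$$\mathbb E\|v\|^2=\frac m{2(k-m-1)}\le\frac14.$$

With probability at least $1/2$, we have $\|v\|^2\le1/2$. On this event $g\in\mathcal G_s(1,1)$, and comparing means gives $W_1(p_x,p_g)\ge(1-2^{-1/2})/\sqrt{2\pi}>1/10$.

**Part 2.** Let $p_x=N(0,a^2I_D)$ with $a=(9D)^{-s/2}$. This law is generated as in Step 3 of Appendix E. Comparing $\widehat g$ with the zero generator gives $\mathbb EW_1(\widehat p_x,p_{\widehat g})\le a\sqrt D$.

For the real samples $x_i$ and an independent $X\sim p_x$, Gaussian concentration gives

$$\mathbb EW_1(p_x,\widehat p_x)\ge\mathbb E\min_i\|X-x_i\|\ge\sqrt2\,a\big(\sqrt{D-1}-\sqrt{2\log n}\big)\ge\tfrac54a\sqrt D.$$

By the triangle inequality, $\mathbb EW_1(p_x,p_{\widehat g})\ge a\sqrt D/4$.

**Part 3.** Draw a uniformly random linear isometry $Q:\mathbb R^{2n}\to\mathbb R^D$, and let $g=Q/\sqrt{2n}$. Condition on the data and on the $n$ latent vectors that produced them. Let $Q'$ be a conditionally independent copy of $Q$, and let $g'=Q'/\sqrt{2n}$.

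Let $E$ be the $n$-dimensional orthogonal complement of these latent vectors. The maps $Q$ and $Q'$ agree on $E^\perp$. On $E$ they are independent uniform isometries into the orthogonal complement of the data.

Let $f(x)$ be the norm of the projection of $x$ onto $QE$. This function is 1-Lipschitz, and its mean under $p_g$ is at least $1/\sqrt\pi$. Its second moment under $p_{g'}$, averaged over $Q'$, is $n/(2(D-n))$. Hence $\mathbb EW_1(p_g,p_{g'})>1/2$ for large $D$.

Any estimator $\widehat p$ has the same expected distance to $p_g$ as to $p_{g'}$. The triangle inequality therefore gives $\mathbb EW_1(\widehat p,p_g)>1/4$. □

## References

[1] I. Goodfellow et al., "Generative adversarial nets," in *NIPS*, 2014.

[2] K. Ji, Y. Zhou, and Y. Liang, "Understanding estimation and generalization error of generative adversarial networks," *IEEE Trans. Inf. Theory*, 2021.

[3] S. Arora, R. Ge, Y. Liang, T. Ma, and Y. Zhang, "Generalization and equilibrium in generative adversarial nets (GANs)," in *ICML*, 2017.

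[4] M. Arjovsky, S. Chintala, and L. Bottou, "Wasserstein generative adversarial networks," in *ICML*, 2017.

[5] T. Liang, "How well generative adversarial networks learn distributions," arXiv:1811.03179.

[6] J. Huang, Y. Jiao, Z. Li, S. Liu, Y. Wang, and Y. Yang, "An error analysis of generative adversarial networks for learning distributions," arXiv:2105.13010.

[7] A. Stéphanovitch, E. Aamari, and C. Levrard, "Wasserstein GANs are minimax optimal distribution estimators," arXiv:2311.18613.

[8] S. Chakraborty and P. L. Bartlett, "On the statistical properties of generative adversarial models for low intrinsic data dimension," arXiv:2401.15801.

[9] M. Chae, "Rates of convergence for nonparametric estimation of singular distributions using generative adversarial networks," arXiv:2202.02890.

[10] H. Yang and W. E, "Generalization error of GAN from the discriminator's perspective," *Res. Math. Sci.*, 2022.

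[11] Y. Bai, T. Ma, and A. Risteski, "Approximability of discriminators implies diversity in GANs," in *ICLR*, 2019.

[12] Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Ann. Statist.*, 1985.

[13] B. Zhu, J. Jiao, and D. Tse, "Deconstructing generative adversarial networks," arXiv:1901.09465.

[14] B. Neyshabur, R. Tomioka, and N. Srebro, "Norm-based capacity control in neural networks," in *COLT*, 2015.

[15] N. Golowich, A. Rakhlin, and O. Shamir, "Size-independent sample complexity of neural networks," in *COLT*, 2018; arXiv:1712.06541.

[16] M. Sellke, "On size-independent sample complexity of ReLU networks," arXiv:2306.01992.

[17] R. Magen and O. Shamir, "Initialization-dependent sample complexity of linear predictors and neural networks," arXiv:2305.16475.

[18] J. M. Klusowski and A. R. Barron, "Minimax lower bounds for ridge combinations including neural nets," in *ISIT*, 2017.

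[19] S. Chen, J. Li, Y. Li, and R. Meka, "Minimax optimality (probably) doesn't imply distribution learning for GANs," arXiv:2201.07206.

[20] S. Chen, J. Li, and Y. Li, "Learning (very) simple generative models is hard," in *NeurIPS*, 2022.

[21] S. Feizi, F. Farnia, T. Ginart, and D. Tse, "Understanding GANs: the LQG setting," arXiv:1710.10793.

[22] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[23] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[24] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[25] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, 1986.

[26] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
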